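# Learning stochastic policies from averaged action values: A cube-root law and a separation from actor-critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard argument for actor-critic methods is that a policy derived from action values cannot properly settle on a stochastic optimum. We determine how much is lost under the best possible way of deriving the policy. The setting is a finite discounted problem with aggregated states, in which every action value is re-estimated at every iteration by Monte Carlo rollouts with Gaussian reward noise. The results hold for almost every reward function.

We first show that sample averaging, combined with a Gibbs policy at temperature $k^{-1/3}$, converges almost surely to a local optimum, stochastic or not. Its cumulative loss relative to that optimum is $O(T^{1/3})$, while natural actor-critic achieves $O(\log^2T)$ with the same evaluation procedure. Our main result is that this gap cannot be closed. If the optimal policy is stochastic, then no rule for turning the averaged values into a policy has regret $o(T^{1/3})$, even if the rule is discontinuous, time-varying, randomized and informed of the dynamics. A polynomial lower bound persists for any finite bank of linear critics that forget at rates $c/k$ with $c>1/2$.

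## 1 Introduction

When a learner cannot tell some states apart, its best memoryless policy may have to randomize [15]. This is among the usual reasons for giving the policy parameters of its own [16, §13.1; 17]. The argument is that the actions mixed by an optimal policy all have the same value, so the values do not say in which proportions to mix them.

Wagner [19] turned this argument into a theorem for the Gibbs rule: with unbiased evaluation and a fixed temperature, optimistic policy iteration has no fixed point at an optimum other than the uniform policy. He suggested that most greedy value function methods face either oscillation or systematic sub-optimality, because their value function can lose track of the solution. He also showed that natural actor-critic [10] is the limit of the same iteration as the temperature and the interpolation factor vanish together.

These results leave open whether an actor is actually needed. The obstacle might belong to the Gibbs rule or to the fixed temperature. Estimated values are never exactly tied, and a well-designed rule might keep the mixing proportions in their small differences.

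Other work does not decide the matter. Continuous action selection gives fixed points [8] and, when soft enough, convergence [9, 7]. Convergence and cycling of logit learners have been studied in games [4] and, recently, in decision problems with pooled values [14]. Bell et al. [1] show that, in policy-dependent environments, value-based learners that become greedy can converge only to policies that are greedy for their own values, and may fail to converge. Russo [13] separates policy gradient from specific forms of approximate policy iteration in terms of approximation error. Cheikhi & Russo [3] study the statistical limits of value functions in policy evaluation. To our knowledge, no earlier result bounds the rate at which all action selection rules can learn a stochastic optimum.

We give such a bound and show that it is attained. Section 2 fixes the setting. Section 3 shows that annealed Gibbs iteration finds local optima, including stochastic ones, at cumulative cost $O(T^{1/3})$, against $O(\log^2T)$ for natural actor-critic. That section uses established stochastic approximation tools. Section 4 contains the main result, that no rule improves on $T^{1/3}$ at a stochastic optimum, and an extension to several critics. Section 5 collects the rates and discusses their scope.

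## 2 Background

**Problems.** Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r)$ with discount factor $\gamma<1$. The states are partitioned into aggregates $y\in\mathcal Y$, each with positive probability under the start distribution. A policy $\pi\in\Pi$ assigns an action distribution to each aggregate. We view it as a vector in $\mathbb R^n$, where $n=|\mathcal Y||\mathcal A|$, and call it *stochastic* if it randomizes in at least one aggregate. Everything except $r$ is fixed, and "almost every $r$" refers to Lebesgue measure on $\mathbb R^{\mathcal S\times\mathcal A}$.

Let $J_r(\pi)$ be the expected discounted return, $d^\pi$ the discounted state occupancy, and $Q^\pi_r$ the action value function. The aggregated action values are

$$q_r(\pi)(y,a)=\sum_{s\in y}\frac{d^\pi(s)}{d^\pi(y)}\,Q_r^\pi(s,a).$$

They are smooth in $\pi$ on all of $\Pi$ and linear in $r$. The map $r\mapsto Q_r^\pi$ is a bijection, so $r\mapsto q_r(\pi)$ is onto $\mathbb R^n$ for every $\pi$. By the policy gradient theorem [17], the derivative of $J_r$ along a direction $v$ with $\sum_av(y,a)=0$ for all $y$ is

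$$\sum_y d^\pi(y)\sum_a v(y,a)\,q_r(\pi)(y,a).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line. Policies are compared by

$$\delta(\pi,\pi')=\sum_{y,a}\Big(\sqrt{\pi(a|y)}-\sqrt{\pi'(a|y)}\Big)^2\ \ge\ \tfrac14|\pi-\pi'|^2 .$$

The *regret* of a run and its *cumulative deviation* from a policy $\pi^\star$ are

$$R_T=\sum_{k\le T}\big(\max_\Pi J_r-J_r(\pi_k)\big),\qquad \Lambda_T(\pi^\star)=\sum_{k\le T}\delta(\pi_k,\pi^\star).$$

**Evaluation.** Evaluation is synchronous and Monte Carlo, as in [18]. For each pair $(y,a)$, we run $\pi_k$ from the start distribution for a geometric time, repeating until the final state lies in $y$. We then take action $a$, continue with $\pi_k$ for another geometric time, and add up the rewards from $a$ onward. Both times have stopping probability $1-\gamma$. Each observed reward carries independent $N(0,\sigma^2)$ noise, with $\sigma>0$.

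Separating out the noise in the first reward, the resulting vector is

$$\hat w_k=U_k+\sigma\xi_k,\qquad U_k\sim\nu_{r,\pi_k},\tag{2}$$

where $\xi_k$ is standard Gaussian and independent of $U_k$ and of the past. Let $h(\nu,\nu')=\|\sqrt{d\nu}-\sqrt{d\nu'}\|_2$ be the Hellinger distance, so that $1-h^2/2$ is the affinity of the two laws. We use only the following properties, which hold locally uniformly in $r$:

$$\mathbb E_{\nu_{r,\pi}}U=q_r(\pi),\qquad \mathbb E_{\nu_{r,\pi}}|U|^4\le C,\qquad h^2(\nu_{r,\pi},\nu_{r,\pi'})\le C\,\delta(\pi,\pi').\tag{3}$$

The first two are immediate. For the third, each action draw has affinity at least $1-\delta/2$. Hence $h^2$ between the unconditioned path laws is at most $\delta$ times the expected path length. Conditioning on an event of probability $p$ multiplies $h$ by at most $2/\sqrt p$, and here $p$ is bounded below. Finally, $h^2$ is subadditive over independent rollouts and does not increase in passing from paths to returns.

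**Value function methods.** A *value function method* is an iteration

$$\pi_k=\Gamma_k(w_{k-1}),\qquad w_k=w_{k-1}+\kappa_k(\hat w_k-w_{k-1}).\tag{4}$$

The *rule* $(\Gamma_k)$ is an arbitrary sequence of Borel maps $\mathbb R^n\to\Pi$. It may depend on an independent random seed and on every part of the problem except $r$. This covers $\epsilon$-greedy and Gibbs selection with any annealing, value-dependent temperatures, optimism bonuses and random perturbations of the values.

We call the deterministic schedule $(\kappa_k)$ *admissible* if

$$\kappa_1=1,\qquad \kappa_k\downarrow0,\qquad \frac1{\kappa_{k+1}}-\frac1{\kappa_k}\le1,\qquad \inf_k\frac{\kappa_{2k}}{\kappa_k}>0 .$$

Examples are $k^{-\beta}$ with $0<\beta\le1$ and $c/(k+c-1)$ with $c\ge1$. Every admissible schedule has $\kappa_k\ge1/k$.

Write $w_k=\sum_{j\le k}a_{kj}\hat w_j$, where the weights $a_{kj}=\kappa_j\prod_{i=j+1}^k(1-\kappa_i)$ sum to one. The third condition says exactly that an older evaluation never outweighs a newer one. Since also $a_{kj}=\kappa_j(1-\sum_{i>j}a_{ki})$, we have

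$$a_{kj}\le\kappa_k\ \text{ for all }j,\qquad a_{kj}\ge\kappa_k/2\ \text{ if }k-j\le\frac1{2\kappa_k}.\tag{5}$$

**Generic rewards.** Given $\pi^\star$, let $V$ be the tangent space of the face of $\Pi$ that contains $\pi^\star$ in its relative interior. Let $D=\dim V$ and let $P$ be the orthogonal projection onto $V$. Thus $\pi^\star$ is stochastic exactly when $D\ge1$. The space $V^\perp$ consists of the value vectors in which the actions used by $\pi^\star$ are tied within each aggregate.

We call $\pi^\star$ a *rest point* if $Pq_r(\pi^\star)=0$. By (1), every local optimum is a rest point. Let $M:V\to\mathbb R^n$ be the derivative of $q_r$ along the face. At a rest point, (1) shows that the Hessian of $J_r$ on the face is

$$H=\operatorname{diag}(d)\,PM,\tag{6}$$

where $\operatorname{diag}(d)$ multiplies the entries of aggregate $y$ by $d^{\pi^\star}(y)$. A rest point is *regular* if $H$ is nonsingular and no unused action ties with the used ones. The following lemma adapts the standard genericity argument for games [6].

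**Lemma 1.** *For almost every $r$, the rest points are regular and finite in number, and the optimal policy is unique. A regular rest point is a local optimum if and only if $H$ is negative definite and all unused actions are strictly worse than the used ones. In that case*

$$J_r(\pi^\star)-J_r(\pi)\asymp\delta(\pi,\pi^\star)\tag{7}$$

*near $\pi^\star$, and on all of $\Pi$ if $\pi^\star$ is the unique optimal policy.*

*Proof.* On the relative interior of each face, $(\pi,r)\mapsto Pq_r(\pi)$ is a submersion. By the parametric form of Sard's theorem, $0$ is a regular value of $\pi\mapsto Pq_r(\pi)$ for almost every $r$. This makes $H$ nonsingular. Appending the value difference between an unused and a used action gives a submersion into dimension $D+1$, which has no zeros for almost every $r$.

A rest point close to a regular one has the same support, because of the absence of ties, and hence coincides with it. The rest points form a compact set, so there are finitely many.

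The function $r\mapsto\max_\Pi J_r$ is convex, and the state-action occupancy of every optimal policy is a subgradient. Almost everywhere the subgradient is unique, and it determines the policy.

Finally, write $\pi-\pi^\star=v+u$ with $v=P(\pi-\pi^\star)$, and let $\mu$ be the total probability that $\pi$ gives to unused actions. Then

$$|u|\le2\mu\le2\delta(\pi,\pi^\star),\qquad \delta(\pi,\pi^\star)\asymp|v|^2+\mu.\tag{8}$$

By Taylor's formula, $J_r(\pi)-J_r(\pi^\star)$ equals the derivative (1) along $u$, plus $\frac12v^\top Hv$, plus $o(|v|^2+\mu)$. This gives the characterization and the local form of (7). The global form follows by compactness. $\square$

Thus, for a run converging to a local optimum $\pi^\star$, the deviation $\Lambda_T(\pi^\star)$ has the order of the cumulative loss relative to $\pi^\star$, up to an additive constant. For the optimal policy, $\Lambda_T(\pi^\star)\asymp R_T$ on every run.

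## 3 Annealed soft-greedy iteration

Consider the Gibbs rule $\pi_{k+1}(a|y)\propto\exp\theta_k(y,a)$, with $\theta_k=w_k/\tau_k$ and $\pi_1$ uniform. For $k\ge2$, (4) becomes

$$\theta_k=\theta_{k-1}+\alpha_k(\hat w_k-\lambda_k\theta_{k-1}),\qquad \alpha_k=\frac{\kappa_k}{\tau_k},\quad \alpha_k\lambda_k=1-(1-\kappa_k)\frac{\tau_{k-1}}{\tau_k}.\tag{9}$$

This is the forgetful natural actor-critic of [19], with a correction for the changing temperature. Natural actor-critic itself is the case $\lambda_k=0$. It corresponds to $\tau_k=1/\sum_{j\le k}\alpha_j$ and $\kappa_k=\alpha_k\tau_k$. With decreasing step sizes this schedule gives older evaluations more weight, so it is not admissible.

We use two known results on recursions

$$X_k-X_{k-1}=\alpha_k\big(f(X_{k-1})+\varepsilon_k+\rho_k\big).$$

Here $f$ is smooth, the steps are deterministic with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, the $\rho_k$ are adapted, and the $\varepsilon_k$ are martingale differences with bounded conditional fourth moments.

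- **(A)** Suppose that $\rho_k\to0$ almost surely and that $X_k$ stays in a compact invariant set on which the flow of $f$ has a strict Lyapunov function and finitely many equilibria. Then $X_k$ converges almost surely to an equilibrium [2, §4 and Cor. 6.6].
- **(B)** Suppose that $f(x^\star)=0$, that $f'(x^\star)$ has an eigenvalue with positive real part, and that the conditional covariance of $\varepsilon_k$ is at least $cI$. Then the event $\{X_k\to x^\star,\ \sum|\rho_k|^2<\infty\}$ has probability zero [11, Thm. 2.2.4]. The tail condition of that theorem follows from the fourth moment bound by the Cauchy–Schwarz inequality.

**Theorem 1.** *In the setting of Section 2, for almost every $r$, each of the following converges almost surely to a (random) local optimum $\pi^\star$.*

*(a) Gibbs iteration with $\kappa_k=k^{-\beta}$, $\frac34<\beta\le1$, and $\tau_k=\kappa_k^{1/3}$. Almost surely $\Lambda_T(\pi^\star)=O(T\kappa_T^{2/3})$, which is $O(T^{1/3})$ for $\beta=1$.*

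*(b) Natural actor-critic with $\alpha_k=\log(k+1)/k$. Almost surely $\Lambda_T(\pi^\star)=O(\log^2T)$.*

*In both cases $\Lambda_T(\pi^\star)=O(1)$ if $\pi^\star$ is deterministic.*

*Proof.* Fix $r$ as in Lemma 1 and put $\zeta_k=\hat w_k-q_r(\pi_k)$. In case (a), $\alpha_k=k^{-2\beta/3}$, $\lambda_k=O(k^{-\beta/3})$ and $\lambda_{k+1}-\lambda_k=O(k^{-\beta/3-1})$. In both cases, therefore,

$$\sum\alpha_k^2<\infty,\quad \lambda_k^2=O(\alpha_k),\quad \sum\Big(\frac{\lambda_{k+1}-\lambda_k}{\alpha_k}\Big)^2<\infty,\quad \frac1{\alpha_k}-\frac1{\alpha_{k-1}}\to0.\tag{10}$$

The claimed rates are both $O(\sum_{k\le T}\alpha_k)$. Also, $\sum\kappa_k=\infty$ and $\sum\kappa_k\zeta_k$ converges almost surely. Kronecker's lemma gives

$$w_k-\sum_ja_{kj}\,q_r(\pi_j)\to0.\tag{11}$$

In particular $w_k$ is bounded. So is $\lambda_k\theta_{k-1}$, since $\lambda_k=O(\tau_{k-1})$.

*Convergence to a rest point.* The Jacobian of the Gibbs map is the block-diagonal matrix $\Sigma(\pi)$ with blocks $\operatorname{diag}(\pi_y)-\pi_y\pi_y^\top$. The vector $\Sigma(\pi_k)\theta_{k-1}=\Sigma(\pi_k)\log\pi_k$ is bounded. Expanding (9) gives

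$$\pi_{k+1}-\pi_k=\alpha_k\Big(\Sigma(\pi_k)q_r(\pi_k)+\Sigma(\pi_k)\zeta_k+O\big(|\lambda_k|+\alpha_k+\alpha_k|\zeta_k|^2\big)\Big).$$

The remainder tends to zero, because $\sum\alpha_k^2|\zeta_k|^4<\infty$ almost surely. The equilibria of $\dot\pi=\Sigma(\pi)q_r(\pi)$ are the rest points. By (1), $J_r$ increases along this flow at rate $\sum_yd^\pi(y)\operatorname{Var}_{\pi_y}q_r(\pi)(y,\cdot)$, which is positive elsewhere. By (A), $\pi_k$ converges to a rest point.

Fix a rest point $\pi^\star$ and work on the event $\pi_k\to\pi^\star$.

*Unused actions.* By (11), $w_k\to q_r(\pi^\star)$. Since $\tau_k\to0$, no unused action can be strictly better than the used ones. By regularity all are strictly worse, and their probabilities are eventually at most $e^{-c/\tau_k}$. This decays faster than any power of $k$, which settles the case $D=0$.

*Used actions.* Put $x_k=P\theta_k$, let $\pi(x)$ be the Gibbs policy on the used actions with logits $x\in V$, and set $f(x)=Pq_r(\pi(x))$. Then $x_k\to x^\star$, where $\pi(x^\star)=\pi^\star$, and

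$$x_k-x_{k-1}=\alpha_k\big(f(x_{k-1})-\lambda_kx_{k-1}+P\zeta_k+\rho_k\big),$$

with $\rho_k$ decaying faster than any power of $k$.

Write $\Sigma=\Sigma(\pi^\star)$. The matrix $S=\operatorname{diag}(d)\Sigma$ is symmetric positive definite on $V$, and (6) gives $Sf'(x^\star)=\Sigma H\Sigma$. The eigenvalues of $f'(x^\star)$ are therefore real, with the same signs as those of $H$.

Let $\mathcal E(z)=-z^\top\Sigma H\Sigma z$. Its derivative at $z$ along $v=f'(x^\star)z$ is $-2v^\top Sv\le-c|z|^2$. Put $z_k=x_k-x^\star$. Young's inequality and $\lambda_k^2=O(\alpha_k)$ give, for large $k$,

$$\mathcal E(z_k)\le\mathcal E(z_{k-1})-c\alpha_k|z_{k-1}|^2+C\alpha_k^2(1+|\zeta_k|^2)+\alpha_k\chi_k.\tag{12}$$

Here $\chi_k=\nabla\mathcal E(z_{k-1})^\top P\zeta_k$ is a martingale difference with conditional variance at most $C|z_{k-1}|^2$. The series $\sum\alpha_k\chi_k$ converges, so summing (12) shows that $\sum\alpha_k|z_{k-1}|^2<\infty$.

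*Saddles are avoided.* Put $X_k=x_k-\lambda_{k+1}f'(x^\star)^{-1}x^\star$. This sequence satisfies the recursion in (B) with noise $P\zeta_k$ and remainder

$$\rho_k+O\big(|\lambda_k||z_{k-1}|+\lambda_k^2+|\lambda_{k+1}-\lambda_k|/\alpha_k\big).$$

The remainder is square-summable by (10) and the preceding paragraph. If $H$ has a positive eigenvalue, (B) shows that our event has probability zero. So $H$ is negative definite and $\pi^\star$ is a local optimum.

*The rate.* Now $\mathcal E\ge0$. Divide (12) by $\alpha_k$, sum, and use the last condition in (10):

$$c\sum_{k\le T}|z_{k-1}|^2\le O(1)+C\sum_{k\le T}\alpha_k(1+|\zeta_k|^2)+\sum_{k\le T}\chi_k.$$

The first sum on the right is $O(\sum_{k\le T}\alpha_k)$, since its martingale part converges. By the strong law for martingales, the second is $O(1)+o(\sum_{k\le T}|z_{k-1}|^2)$. Finally, by (8), $\delta(\pi_{k+1},\pi^\star)$ is at most $C|z_k|^2$ plus a summable term. $\square$

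A value function method can thus converge to a stochastic optimum, along the route suggested in [19] of lowering $\kappa$ and $\tau$ together. The exponent comes from a compromise. Forgetting pulls the policy toward uniformity at a cost of order $\tau^2$ per iteration, while noise costs the order of the step size $\kappa/\tau$. We show next that no other rule escapes this compromise.

## 4 The cost of having no actor

We begin with two lemmas about the neighborhood of a reward $r_0$ that has a regular rest point with $D\ge1$. By the implicit function theorem, the rest point extends to a smooth family $\pi_r$ on the same face, for $r$ in a ball $B$ around $r_0$. Put $\bar q_r=q_r(\pi_r)\in V^\perp$, let $M_r$ be the derivative in (6), and define

$$N_r=I-M_r(PM_r)^{-1}P.$$

This is the projection onto $V^\perp$ along the range of $M_r$. It extracts the part of the critic that moves along the face cannot influence to first order. Constants below are uniform over $r\in B$ and do not depend on the rule.

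**Lemma 2.** *If $B$ is small enough, the following hold.*

*(a) For every $\pi\in\Pi$, with $\delta=\delta(\pi,\pi_r)$, we have $|q_r(\pi)-\bar q_r|\le C\sqrt\delta$ and $|N_r(q_r(\pi)-\bar q_r)|\le C\delta$.*

*(b) For every $\pi\in\Pi$, $w\in\mathbb R^n$, $z>0$ and sufficiently small $x>0$, the set*

$$\{r\in B:\ |\pi_r-\pi|\le x,\ |w-\bar q_r|\le x,\ |N_r(w-\bar q_r)|\le z\}$$

*has measure at most $Cx^Dz^{n-D}$.*

*Proof.* By (8) and Taylor's formula, $q_r(\pi)-\bar q_r=M_rv+O(\delta)$ with $|v|\le2\sqrt\delta$. Since $N_rM_r=0$, this proves (a).

For (b), we first show that $r\mapsto(\pi_r,\bar q_r)$ is a submersion at $r_0$. Given $(v,u)\in V\times V^\perp$, choose a reward direction $\dot r$ with $q_{\dot r}(\pi_{r_0})=u-M_{r_0}v$. Differentiating $Pq_r(\pi_r)=0$ along $\dot r$ gives $\dot\pi=v$, and then $\dot{\bar q}=u$.

Now let $\Phi_w(r)=(\pi_r,N_r(w-\bar q_r))$. At $r=r_0$ and $w=\bar q_{r_0}$, its derivative is $(\dot\pi,-\dot{\bar q})$, which is onto. Append linear coordinates of $r$ to make the derivative invertible. For $B$ small and $w$ in a fixed neighborhood of $\bar q_{r_0}$, the derivative of the completed map stays uniformly close to this invertible matrix. The completed map is then injective on $B$, with Jacobian bounded below.

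After shrinking $B$, the condition $|w-\bar q_r|\le x$ forces $w$ into that neighborhood. A change of variables gives (b). $\square$

Write $\delta_j=\delta(\pi_j,\pi_r)$. For given $k$ and $m$, call the iterations $k-m<j\le k$ the *window*. Let $\mathbb P^\circ$ be the law of the modified run in which every evaluation in the window is made for $\pi_r$ instead of $\pi_j$. We condition on the seed throughout, so that $\pi_j$ is a function of the earlier evaluations. All bounds can be averaged over the seed afterward.

**Lemma 3.** *For every event $F$ determined by the first $k$ evaluations and every $x>0$,*

$$\mathbb P\Big(F,\ \sum_{\rm window}\delta_j\le x\Big)\le\mathbb P^\circ(F)+C\sqrt x.$$

*Proof.* We may assume that $x$ is small. Let $\mathbb P'$ be the law of the run that evaluates $\pi_r$ from the first $j$ in the window at which $\sum_{k-m<i\le j}\delta_i>x$. This switch is predictable, and $\mathbb P'$ agrees with $\mathbb P$ on the event in question.

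Let $h_j$ be the Hellinger distance between the conditional laws of step $j$ under $\mathbb P'$ and $\mathbb P^\circ$. By (3), $\sum_jh_j^2\le Cx$ along every history. The normalized geometric means of these conditional laws define a probability measure, and the affinity of $\mathbb P'$ and $\mathbb P^\circ$ is the expectation of $\prod_j(1-h_j^2/2)$ under it. The affinity is therefore at least $1-Cx$, and the total variation distance is at most $C\sqrt x$. $\square$

**Theorem 2.** *In the setting of Section 2, fix any value function method (4) with an admissible schedule. For almost every $r$ and every stochastic local optimum $\pi^\star$ of $J_r$,*

$$\limsup_{T\to\infty}\frac{\Lambda_T(\pi^\star)}{T\kappa_T^{2/3}}>0\quad\text{almost surely.}$$

*In particular, for almost every $r$ whose optimal policy is stochastic, $\limsup_TR_T/T^{1/3}>0$ almost surely.*

*Proof outline.* Take $D=1$, and suppose that the policy stays within $e$ of the optimum. The estimated gap between the two mixed actions then stays within about $e$ of zero, wherever the optimum is. Over $1/e^2$ iterations, the evaluations are hard to distinguish from those of the optimum itself. The gap therefore diffuses over a distance $\kappa/e$, whatever the rule does. There is room for about $e^2/\kappa$ distinguishable gaps, and these must encode about $1/e$ different optima. Hence $e^3\gtrsim\kappa$. The full proof must also show that the other entries of the critic provide no additional room.

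*Proof.* Work on a ball $B$ as above. Fix $\eta\in(0,1)$ and take $k$ large depending on $\eta$. Write $\kappa=\kappa_k$, $a_j=a_{kj}$, and

$$e=\eta\kappa^{1/3},\qquad m=m_k=\lceil\kappa^{-2/3}\rceil,\qquad \ell=\kappa^{2/3}.$$

Let $G_k$ be the event that each of the three numbers

$$\delta_{k+1},\qquad \sum_{j\le k}a_j\delta_j,\qquad \frac1m\sum_{\rm window}\delta_j\tag{13}$$

is at most $e^2$.

*Step 1: the critic is spread out.* We show that, for every Borel set $E\subset\mathbb R^n$,

$$\mathbb P(G_k,\ w_k\in E)\le C\eta+C\,\ell^{-D}\kappa^{-(n-D)/2}\operatorname{vol}(E).\tag{14}$$

Let $F=\{\sum_{j\le k-m}a_j\delta_j\le e^2\}$, which contains $G_k$. Since $me^2\le2\eta^2$, Lemma 3 reduces the task to bounding $\mathbb P^\circ(F,\ w_k\in E)$.

Under $\mathbb P^\circ$, couple each $U_j$ with $j\le k-m$ to a variable $U_j^\star$ of law $\nu^\star=\nu_{r,\pi_r}$. Use a maximal coupling given the past, independently of $\xi_j$. In the window put $U_j^\star=U_j$. The pairs $(U_j^\star,\xi_j)$ are then i.i.d. with independent components. By (3) and the Cauchy–Schwarz inequality,

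$$\mathbb E\big[|U_j-U_j^\star|^2\,\big|\,\text{past}\big]\le2\int|u|^2\,d|\nu_{r,\pi_j}-\nu^\star|\le Ch(\nu_{r,\pi_j},\nu^\star)\le C\sqrt{\delta_j}.$$

Decompose $w_k=\Delta+\bar U+Z_0+Z_1$, where

$$\Delta=\sum_{j\le k-m}a_j(U_j-U_j^\star),\quad \bar U=\sum_{j\le k}a_jU_j^\star,\quad Z_0=\sigma\!\!\sum_{j\le k-m}\!\!a_j\xi_j,\quad Z_1=\sigma\!\!\sum_{\rm window}\!\!a_j\xi_j .$$

Multiply the $j$th term of $N_r\Delta$ by the predictable indicator of $\sum_{i\le j}a_i\delta_i\le e^2$. This changes nothing on $F$. By Lemma 2(a), the predictable part of the resulting sum has norm at most $Ce^2$. The retained terms satisfy $\sum a_j^2\sqrt{\delta_j}\le\kappa e$, so the martingale part has second moment at most $C\kappa e$. Therefore

$$\mathbb P^\circ(F,\ |N_r\Delta|>\ell)\le C(e^4+\kappa e)/\ell^2\le C\eta .$$

By (5), $Z_1$ is an isotropic Gaussian with standard deviation of order $\ell$. It is independent of $(\Delta,\bar U,Z_0)$. Restricted to the event $|N_r\Delta|\le\ell$, the law of $w_k$ thus has a density whose value at $w$ is at most

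$$C\ell^{-n}\,\mathbb E^\circ\Big[\exp\big(-c|N_r(w-\Delta-\bar U-Z_0)|^2/\ell^2\big);\ |N_r\Delta|\le\ell\Big]\le C\ell^{-n}\,\mathbb E^\circ\exp\big(-c|N_r(w-\bar U-Z_0)|^2/\ell^2\big).$$

The right side no longer involves the rule. By (5) again, $Z_0$ has covariance at least $c\kappa I$. Since $N_r$ is the identity on $V^\perp$, the vector $N_rZ_0$ has density at most $C\kappa^{-(n-D)/2}$ on $V^\perp$. It is independent of $\bar U$, so the last expectation is at most $C(\ell/\sqrt\kappa)^{n-D}$. This proves (14).

*Step 2: the critic is confined.* Under $\mathbb P$,

$$w_k-\bar q_r=\sum_ja_j\big(q_r(\pi_j)-\bar q_r\big)+\sum_ja_j\big(\hat w_j-q_r(\pi_j)\big).$$

The second sum has second moment at most $C\kappa$. Put $L=\eta^{-1/n}$. Except with probability $CL^{-2}$, that sum has norm at most $L\sqrt\kappa$. For large $k$ we have $e^2\le L\sqrt\kappa\le e$. Apply Lemma 2(a) to the first sum. Outside the exceptional event, $G_k$ implies that $w_k$ belongs to

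$$E_r=\big\{w:\ |\Gamma_{k+1}(w)-\pi_r|\le2e,\ \ |w-\bar q_r|\le Ce,\ \ |N_r(w-\bar q_r)|\le CL\sqrt\kappa\big\}.$$

*Step 3: counting volume.* All the sets $E_r$ lie within $Ce$ of a bounded subset of $V^\perp$. This is a region of volume at most $Ce^D$. For fixed $w$, the policy $\Gamma_{k+1}(w)$ does not depend on $r$. By Lemma 2(b), the rewards with $w\in E_r$ have measure at most $Ce^D(L\sqrt\kappa)^{n-D}$. Fubini's theorem gives

$$\int_B\operatorname{vol}(E_r)\,dr\le Ce^{2D}(L\sqrt\kappa)^{n-D}.$$

Insert this in (14), and use $e^2/\ell=\eta^2$ and $D\ge1$:

$$\int_B\mathbb P_r(G_k)\,dr\le C\big(L^{-2}+\eta+\eta^{2D}L^{n-D}\big)\le C\eta^{1/n}.\tag{15}$$

*Step 4: summing over iterations.* Let $T'=\lceil T/2\rceil$, and add the three numbers (13) over $T'\le k<T$. Each $\delta_j$ receives total weight at most

$$1+\kappa_{T'}/\kappa_T+m_T/m_{T'}\le C_0.$$

For the middle term, note that $a_{kj}\le\kappa_{T'}$ in this range and that $a_{k+1,j}\le(1-\kappa_T)a_{kj}$.

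Suppose that $\Lambda_T(\pi_r)\le\eta^2T\kappa_T^{2/3}/(8C_0)$. Then at most $T/8$ of the events $G_k$ fail, so at least $T/4$ of them occur. By Markov's inequality and (15), for all large $T$,

$$\int_B\mathbb P_r\Big(\Lambda_T(\pi_r)\le\frac{\eta^2}{8C_0}\,T\kappa_T^{2/3}\Big)\,dr\le C\eta^{1/n}.\tag{16}$$

If $\Lambda_T(\pi_r)=o(T\kappa_T^{2/3})$, the event in (16) occurs for all large $T$. Apply Fatou's lemma and let $\eta\to0$. It follows that this has probability zero for almost every $r\in B$.

Countably many families $\{(r,\pi_r):r\in B\}$ cover all pairs of a reward and a regular stochastic rest point. With Lemma 1, this proves the first claim. The second follows from (7) and $\kappa_T\ge1/T$. $\square$

Counting volume to obtain a bound for almost every parameter is familiar from Rissanen's work on universal coding [12]. What is specific here is the shortage of room: near-optimal play confines the critic while leaving the rule too little control to suppress its noise.

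Three comments help to interpret the theorem. First, the exceptional set is unavoidable, since a rule that always outputs the same stochastic policy is perfect on a null set of rewards. It plays the role of the uniform policy in [19]. Second, (16) holds at every large $T$, uniformly over rules. Averaged over $B$, the expected deviation is thus at least $cT\kappa_T^{2/3}$, even for a rule tuned to $T$. Third, the proof also applies to compatible linear approximation, under an idealized noise model.

**Corollary 1.** *Consider Gibbs policies with $n$ arbitrary features and a nonsingular Fisher matrix $G(\theta)$. Let $\hat w_k$ be the natural gradient $G(\theta_k)^{-1}\nabla J_r(\theta_k)$ plus independent $N(0,\sigma^2I)$ noise. Fix an admissible schedule and any rule $\theta_k=\Gamma_k(w_{k-1})$ with values in a compact set $\Theta$. For almost every $r$, the first conclusion of Theorem 2 holds at every local optimum $\theta^\star$ interior to $\Theta$, with $\delta=|\theta-\theta^\star|^2$.*

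*Proof.* Let $q_r(\theta)$ now denote the natural gradient. It is onto as a function of $r$, because a reward with $Q_r^\pi=w^\top\phi$ has natural gradient $w$. As in Lemma 1, its zeros are nondegenerate for almost every $r$. Lemma 2 holds with $D=n$, $\bar q_r=0$ and $N_r=0$. Assigning half of the noise variance to $U_k$ gives (2) and (3). The rest of the proof is unchanged. $\square$

One might try to avoid the bound by keeping several critics, or a slowly updated target copy. Let the memory be a $K\times n$ matrix, with

$$\pi_k=\Gamma_k(W_{k-1}),\qquad W_k=W_{k-1}+\tfrac1k\big(b\,\hat w_k^\top-AW_{k-1}\big),\tag{17}$$

where $A\in\mathbb R^{K\times K}$ and $0\ne b\in\mathbb R^K$. Critics with rates $c_i/k$ correspond to a diagonal $A$, and target copies to a triangular one.

**Theorem 3.** *In the setting of Section 2, fix any method (17) for which all eigenvalues of $A$ have real part greater than $1/2$. For almost every $r$ and every stochastic local optimum $\pi^\star$, lying on a face of dimension $D$,*

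$$\limsup_{T\to\infty}\frac{\log\Lambda_T(\pi^\star)}{\log T}\ \ge\ \frac{D}{D+nK(K+1)}\quad\text{almost surely.}$$

*Proof.* The contribution of $W_0$ is deterministic and can be absorbed into the rule. So we may write

$$W_k=\sum_{j\le k}g_{kj}\hat w_j^\top,\qquad g_{kj}=\frac1j\prod_{i=j+1}^k\Big(I-\frac Ai\Big)b .$$

Restrict to the span of $b,Ab,A^2b,\dots$, which can only decrease $K$. Then $b,\dots,A^{K-1}b$ is a basis.

For some $a>1/2$ there is an operator norm in which $\|I-A/i\|\le1-a/i$ for large $i$. Hence $|g_{kj}|\le Cj^{a-1}k^{-a}$ and $\sum_j|g_{kj}|^2\le C/k$. The sum $\bar g_k=\sum_jg_{kj}$ tends to $A^{-1}b\neq0$, because $\bar g_k-A^{-1}b=(I-A/k)(\bar g_{k-1}-A^{-1}b)$.

Fix $\eta\in(0,1)$ and a positive $\omega$ below the claimed exponent. Put $e^2=T^{\omega-1}$ and $m=\lfloor\eta^2/e^2\rfloor$. For $T/2\le k<T$, let $G_k$ be the event

$$\Lambda_k(\pi_r)\le Te^2,\qquad \delta_{k+1}\le e^2,\qquad \sum_{\rm window}\delta_j\le me^2 .$$

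*Confinement.* The martingale part of $W_k$ has second moment $O(1/T)=o(e^2)$. Use Lemma 2(a) and the Cauchy–Schwarz inequality on the remaining part. Except with probability $o(1)$, $G_k$ implies that $W_k$ lies in

$$E_r=\{W:\ |\Gamma_{k+1}(W)-\pi_r|\le2e,\ |W-\bar g_k\bar q_r^\top|\le Ce\}.$$

These sets lie within $Ce$ of a bounded subset of a space of dimension $n-D$. This is a region of volume at most $Ce^{nK-n+D}$. A point $W\in E_r$ determines both $\pi_r$ and $\bar q_r$ to within $Ce$. By Lemma 2(b), it belongs to $E_r$ for rewards of measure at most $Ce^n$. Thus $\int_B\operatorname{vol}(E_r)\,dr\le Ce^{nK+D}$.

*Spread.* Put $s=m/k$, so that $s\to0$ and $m\to\infty$. For $j$ in the window let $u=(k-j)/m$, and expand the product in $g_{kj}$ in powers of $A$. The coefficient of $A^p$ is $s^p((-u)^p/p!+o(1))$, and the powers $p\ge K$ contribute $O(s^K)$ in total. The coordinate of $g_{kj}$ along $A^pb$ is therefore

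$$k^{-1}s^p\big((-u)^p/p!+o(1)\big),\qquad 0\le p<K,$$

uniformly in $j$. The Gram matrix of these monomials on $[0,1]$ is nonsingular. Consequently

$$\det\sum_{\rm window}g_{kj}g_{kj}^\top\asymp(m/k^2)^Ks^{K(K-1)}=k^{-K}s^{K^2}.$$

Under $\mathbb P^\circ$, the Gaussian noise of the window is independent of the rest of $W_k$. So $W_k$ has density at most $C(k^Ks^{-K^2})^{n/2}$.

*Conclusion.* Lemma 3 now gives, uniformly in $k$,

$$\int_B\mathbb P_r(G_k)\,dr\le o(1)+C\eta+C_\eta\,T^{[\omega nK(K+1)-(1-\omega)D]/2}=C\eta+o(1).$$

If $\Lambda_T(\pi_r)\le T^\omega/16$, then at least $T/4$ of the events $G_k$ occur. As $\eta$ was arbitrary, $\int_B\mathbb P_r(\Lambda_T(\pi_r)\le T^\omega/16)\,dr\to0$. Apply Fatou's lemma and the covering argument as before, and let $\omega$ increase to the claimed exponent along a sequence. $\square$

## 5 Where the two approaches part

The table collects the almost sure rates of cumulative loss relative to a local optimum, for almost every reward.

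| Memory | Rule | Deterministic optimum | Stochastic optimum |
|---|---|---|---|
| Sample average | Gibbs, $\tau_k=k^{-1/3}$ | $O(1)$ | $O(T^{1/3})$ |
| Any admissible average | Any | | Not $o(T^{1/3})$ |
| Finite bank as in Theorem 3 | Any | | At least a power of $T$, infinitely often |
| Natural actor-critic parameters | Gibbs | $O(1)$ | $O(\log^2T)$ |

When there is only one local optimum, these are rates of regret, and the separation appears in very small problems. Take two states in one aggregate and two actions, let the next state record the action just taken, and pay a reward of one for changing the action. For $\gamma>0$, the return is a strictly concave quadratic in the action probability, with an interior maximum. This remains true for an open set of rewards. On that set, the best regret exponent of a value function method with an admissible schedule is exactly $1/3$, while natural actor-critic has polylogarithmic regret.

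Both methods use the same evaluation procedure, store $n$ numbers, and update them linearly. They differ in how they weight the past. An admissible critic lets go of the early evaluations, which moved the policy to where it is. It can retain the mixing proportions only by continuing to deviate from them, and Theorem 2 gives the least possible cost of these deviations. An actor keeps the early evaluations at no such cost. This resembles the need for integral action in regulation [5], and it gives a quantitative form to Wagner's explanation of why greedy methods struggle near stochastic optima.

The results have definite limits. The upper bounds concern local optima. The lower bounds use the Gaussian component of the noise, without which an exact real-valued critic could encode its history in its digits. They also use unbiased evaluation of every entry at every iteration. Bootstrapped critics are not covered, nor are asynchronous updates, whose visit counts and untouched entries provide additional memory. We do not claim that the exponent in Theorem 3 is sharp.
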